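# Isotone Values in Military Campaign Games: Weaker Assumptions and a Scheduling Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discounted zero-sum campaign game of McCarthy, Dahan, and White (2024). They prove that holding additional objectives is worth at least the one-stage loss of those objectives. They assume that control never reduces a player's success probabilities, and that a reinforced objective is no harder to keep than to capture. We replace both assumptions by one weaker condition: each objective's loss must cover an explicit charge for their violation. Under this condition the optimal value is isotone, and its increments are bounded below by the optimal cost of a two-server scheduling problem. Under the original assumptions, this bound dominates the earlier one and can exceed it by an arbitrarily large factor. When there are no charges, it is within a factor of two of the best bound based on the same data. We show that the condition cannot be weakened in terms of these data when each objective has its own commander and two auxiliary objectives are available. Finally, under the first assumption, the second can be dropped for all losses exactly at those commanders that are decoupled from all others. In particular, it is unnecessary in campaigns with one commander per player.

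## 1. Introduction

### 1.1. Motivation

Dynamic models of military campaigns have very large state and action spaces, so their solution depends on structural results. McCarthy, Dahan, and White (2024), hereafter MDW, model a campaign as a stochastic game in which commanders attack or reinforce objectives along supply lines. Their main theorem shows that the optimal value is isotone: a player is never worse off for holding more objectives. It justifies restricting orders to the battle fronts.

The theorem has two limitations. First, it excludes overextension, in which holding an objective weakens a force elsewhere, as well as objectives that favor the attacker. Second, it credits an objective with a single stage of loss, although recovering many objectives may take a commander many stages. This leads to our question: *When is holding more objectives an advantage, and how large must that advantage be?*

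### 1.2. Contributions

We summarize the success probabilities by upper bounds, which we call an *envelope*. From the envelope we compute a *net loss* for each objective. If all net losses are nonnegative, the optimal value is isotone and its increments are at least the cost of a scheduling problem (Theorem 1). MDW's theorem is a special case. Under their assumptions, with $m$ unit-loss objectives under one commander, our bound is quadratic in $m$ in the limit as the discount factor tends to one (Proposition 1). Theirs equals $m$.

We then determine how far the hypothesis can be relaxed (Theorem 2). With one commander per objective and two auxiliary objectives, nonnegative net losses are also necessary to guarantee isotonicity from the losses, the discount factor, and the sizes of the violations. Moreover, under MDW's first assumption, their second can be dropped for all losses precisely at commanders that are decoupled from the others.

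Finally, when the net losses involve no charges, no bound based on the same data can improve on ours by more than a factor of two. Ours is exact if, in addition, the two states differ in at most one objective per commander (Theorem 3).

Section 2 reviews related work and Section 3 states the model. Section 4 presents the results, Section 5 illustrates them, and Section 6 concludes. The proofs are in Appendix A.

## 2. Literature Review

The campaign game combines the stochastic games of Shapley (1953) with the matrix-game view of battles of Haywood (1954). The closest work is MDW, and we know of no later strengthening of their isotonicity theorem. We borrow two of their ideas. One is to compare two states by converting attacks at one into reinforcements at the other. The other comes from their counterexample, in which two objectives change hands at once and thereby mark the passage of one stage.

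Monotone values in Markov decision processes are usually obtained by showing that value iteration preserves monotonicity (Puterman 2005, Jiang and Powell 2015). MDW also argue by induction on the iterates. We instead apply a minimum principle to the fixed point. In continuous time, monotonicity of a chain does not restrict the total rate at which two ordered copies merge (Liggett 1985, Massey 1987). Our result for one commander is a counterpart of this fact in a discrete-time game. Our matrix of violations is in the spirit of the influence matrix of Dobrushin (1968). Game metrics (de Alfaro et al. 2008) bound differences between states by nonnegative distances, and so do not certify a positive gap.

Discounted scheduling with random service times goes back to Rothkopf (1966). Crutchfield et al. (2008) study machines whose attempts at a job succeed at random. Skutella et al. (2016) compare fixed machine assignments with adaptive policies for undiscounted weighted completion time. Our factor of two rests on a comparison of that kind, which we prove for discounted costs and chains served from both ends.

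## 3. Problem Description

We recall the model of MDW and then introduce the data on which our results depend.

### 3.1. Campaign Model

A finite set $\mathcal O$ of *objectives* is partitioned into totally ordered *axes*. The axes are grouped under *commanders* $c\in\mathcal C$, in the same way for both players, and $\mathcal O_c$ is the set of objectives of commander $c$. Player 1 has an open *line of control* (LoC) to an objective if they hold all earlier objectives on its axis. Player 2 has one if they hold all later objectives. The opponent of Player $i$ is Player $-i$.

### 3.2. Stochastic Game Formulation

**States.** A state $s\in\{1,2\}^{\mathcal O}$ records who holds each objective, and $\preceq$ is the componentwise order. We write $s+o$ for the state obtained by changing $s_o$ from 1 to 2, and $s-o$ for the reverse change. For $s\preceq s'$, the *disputed set* is $D(s,s')=\{o: s_o=1,\ s'_o=2\}$.

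**Actions.** At each stage the players act simultaneously. Each commander gives at most one order, at one of their objectives with an open LoC. The order is a reinforcement if the player holds the objective and an attack otherwise. Player $i$'s set of actions is $\mathcal A^i_s$.

**Transitions.** An attack by Player $i$ on $o$ succeeds with probability $\alpha^i_{o,s}$ if $o$ is not reinforced. If it is reinforced, the probability is
$$\beta^i_{o,s}=\alpha^i_{o,s}(1-\rho^{-i}_{o,s}),$$
where $\rho^{-i}_{o,s}\in[0,1]$. Battles are independent, and only a successful attack changes control. This defines the transition law $P$.

**Losses and value.** Each objective has a loss $\ell_o\ge0$, and $\ell(D)=\sum_{o\in D}\ell_o$. The stage loss is $L(s)=\ell(\{o:s_o=2\})$. Player 1 minimizes, and Player 2 maximizes, the expected total loss discounted by $\gamma\in(0,1)$. By Shapley (1953), the optimal value $V^*$ exists and is the unique solution of
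$$V^*(s)=\operatorname{val}\Big[L(s)+\gamma\sum_{t}P(t\mid s,a^1,a^2)V^*(t)\Big]_{a^1\in\mathcal A^1_s,\ a^2\in\mathcal A^2_s},\tag{1}$$
where $\operatorname{val}$ is the value of a matrix game.

MDW make the following two assumptions. We impose them only where stated.

**Assumption 1.** *The probabilities $\alpha^1_{o,s},\rho^1_{o,s}$ are antitone in $s$, and $\alpha^2_{o,s},\rho^2_{o,s}$ are isotone in $s$.*

**Assumption 2.** *At every objective $o$, $\beta^2_{o,s}+\beta^1_{o,s+o}\le1$ whenever $s_o=1$.*

Their Theorem 1 states that, under both assumptions,
$$V^*(s')-V^*(s)\ge\ell(D(s,s'))\qquad\text{for all }s\preceq s'.\tag{2}$$

### 3.3. Envelopes and Net Losses

An *envelope* of a campaign has three parts.

**Theaters.** The commanders are partitioned into *theaters*, so that the success probabilities at an objective depend only on who holds the objectives of its theater. A single theater is always allowed. A commander is *autonomous* if it is alone in its theater. We write $\Lambda_o$ for the total loss of the objectives in the theater of $o$.

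**Ceilings.** These are numbers $\bar\alpha^1_o,\bar\alpha^2_o\in[0,1]$ and $\kappa_o\in[\max_i\bar\alpha^i_o,\ \bar\alpha^1_o+\bar\alpha^2_o]$ such that, whenever $s_o=1$,
$$\alpha^2_{o,s}\le\bar\alpha^2_o,\qquad \alpha^1_{o,s+o}\le\bar\alpha^1_o,\qquad \beta^2_{o,s}+\beta^1_{o,s+o}\le\kappa_o.\tag{3}$$

**Defects.** For $o\ne j$, the number $\varepsilon_{oj}\in[0,1]$ bounds how much holding $o$ can weaken an attack on $j$. It is zero across theaters. For $\sigma\in\{\alpha,\beta\}$ and $s_o=1$, we require
$$\sigma^2_{j,s}-\sigma^2_{j,s+o}\le\varepsilon_{oj}\ \text{ if }s_j=1,\qquad \sigma^1_{j,s+o}-\sigma^1_{j,s}\le\varepsilon_{oj}\ \text{ if }s_j=2.\tag{4}$$

Every campaign has an envelope. Let $\tilde\kappa_o=\kappa_o$ if the commander of $o$ is autonomous, and $\tilde\kappa_o=\min\{\kappa_o,1\}$ otherwise. The diagonal defects are $\varepsilon_{oo}=\kappa_o-\tilde\kappa_o$. The *net loss* of $o$ is
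$$\tilde\ell_o=\ell_o-\gamma\sum_{j\in\mathcal O}\varepsilon_{oj}\ell_j-\frac{\gamma^2\Lambda_o}{1-\gamma}\Big(1-\prod_{j\in\mathcal O}(1-\varepsilon_{oj})\Big).\tag{5}$$

Under Assumption 1 we may take all off-diagonal defects to be zero, and under Assumption 2 we may take $\kappa_o\le1$. Under both, therefore, there is an envelope with $\varepsilon=0$, $\tilde\ell=\ell$, and $\tilde\kappa_o\le1$.

## 4. Solution Methodology

We first define a scheduling problem for each commander. We then use it to bound the optimal value and examine the sharpness of the result.

### 4.1. A Two-Server Scheduling Problem

Consider two copies of a campaign, started at $s\preceq s'$. A disputed objective ceases to be disputed when Player 1 captures it in the upper copy or Player 2 captures it in the lower copy. We regard the disputed objectives as jobs and the two players as servers that cooperate to complete them.

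Let $D\subseteq\mathcal O_c$. In an *assignment* for $D$, server 1 idles or takes the first element of $D$ on some axis. Server 2 idles or takes the last element of $D$ on some axis. The *rate* $q_j$ of $j\in D$ is $0$ if neither server takes $j$, $\bar\alpha^i_j$ if only server $i$ takes it, and $\tilde\kappa_j$ if both do. For $J\subseteq D$, let
$$q(J)=\prod_{j\in J}q_j\prod_{j\in D\setminus J}(1-q_j).$$

These weights sum to one. If all rates are at most one, $q(J)$ is the probability of completing exactly the jobs in $J$. A rate can exceed one only if both servers take the same job, and then all other rates are zero. Hence $q(J)\ge0$ for every $J\neq\emptyset$, although $q(\emptyset)$ may be negative.

Set $W_c(\emptyset)=0$ and define recursively
$$W_c(D)=\min_{\text{assignments}}\ \frac{\tilde\ell(D)+\gamma\sum_{\emptyset\ne J\subseteq D}q(J)\,W_c(D\setminus J)}{1-\gamma\, q(\emptyset)}.\tag{6}$$
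When all rates are at most one, this is the least expected discounted cost of the jobs $D$, where job $o$ costs $\tilde\ell_o$ per stage until it is completed. For $D\subseteq\mathcal O$, let $W(D)=\sum_cW_c(D\cap\mathcal O_c)$. Computing $W$ involves one commander at a time and no matrix game.

### 4.2. Isotonicity of the Optimal Value

**Theorem 1.** *Suppose that a campaign has an envelope with*
$$\tilde\ell_o\ge0\qquad\text{for all }o\in\mathcal O.\tag{7}$$
*Then $V^*$ is isotone. Moreover, for all $s\preceq s'$, with $D=D(s,s')$,*
$$V^*(s')-V^*(s)\ \ge\ W(D)\ \ge\ \sum_{o\in D}\frac{\tilde\ell_o}{1-\gamma+\gamma\tilde\kappa_o}.\tag{8}$$

Under Assumptions 1 and 2, the envelope described after (5) satisfies (7), and even the last term of (8) is at least $\ell(D)$. Thus Theorem 1 contains (2). It also has the following consequences when Assumption 2 fails.

**Corollary 1.** *Under Assumption 1, $V^*$ is isotone in each of the following cases.*

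1. *Assumption 2 holds at the objectives of every commander that is not autonomous. In particular, with one commander per player, Assumption 1 alone gives $V^*(s')-V^*(s)\ge\ell(D(s,s'))/(1+\gamma)$ for $s\preceq s'$.*
2. *The losses satisfy $(1-\gamma)^2\min_o\ell_o\ge\gamma^2\ell(\mathcal O)$. For $n$ equal positive losses, this reads $\gamma\le1/(1+\sqrt n)$.*

MDW's proof that some equilibrium gives orders only at the battle fronts (their Proposition 1) uses Assumptions 1 and 2 only through the isotonicity of $V^*$. With their assumption on the initial state, that reduction therefore remains valid under (7).

The next proposition gives an explicit bound that reflects the limited capacity of a commander.

**Proposition 1.** *Assume (7). Let $D=\{o_1,\dots,o_m\}\subseteq\mathcal O_c$ with $\tilde\ell_{o_1}\ge\dots\ge\tilde\ell_{o_m}$, and suppose that $\bar\alpha^i_o\le\bar\alpha\in(0,1]$ for both players and all $o\in D$. Then*
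$$W_c(D)\ge\sum_{k=1}^m\tilde\ell_{o_k}\frac{1-\vartheta^k}{1-\gamma},\qquad\text{where }\ \vartheta=\frac{\bar\alpha\sqrt\gamma}{1-\sqrt\gamma+\bar\alpha\sqrt\gamma}.$$

As $\gamma\to1$, the coefficient of $\tilde\ell_{o_k}$ tends to $k/(2\bar\alpha)$. The corresponding coefficient in (2) is 1.

### 4.3. Sharpness

We first show that neither the charges in (5) nor the requirement of autonomy can be relaxed in general.

**Theorem 2.** *Fix $\gamma\in(0,1)$.*

*(a) Let every objective have its own axis and commander, all in one theater. Fix the losses and a matrix $\varepsilon\in[0,1]^{\mathcal O\times\mathcal O}$ with at least two off-diagonal zeros in each row. Consider the envelope with defects $\varepsilon$ and ceilings $\bar\alpha^i_o=1$, $\kappa_o=1+\varepsilon_{oo}$. For each $o$, some campaign with this envelope has a state $s$ with $s_o=1$ and*
$$V^*(s+o)-V^*(s)\le\tilde\ell_o.$$
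*This campaign satisfies Assumption 1 if $\varepsilon$ is diagonal. Consequently, all campaigns with this envelope have isotone values if and only if (7) holds.*

*(b) Fix any axes, commanders, and theaters. Let $o$ belong to a commander that is not autonomous, and let $\eta\in(0,1]$. There are losses and success probabilities for which Assumption 1 holds, Assumption 2 holds at every other objective, $\beta^2_{o,s}+\beta^1_{o,s+o}\le1+\eta$ whenever $s_o=1$, and $V^*$ is not isotone.*

Any matrix acquires the zeros required in (a) if we append two objectives with zero losses and zero defects, which leaves the other net losses unchanged. Taking $\varepsilon$ to be the identity shows that the threshold in Corollary 1(2) is exact for every loss vector on at least three objectives, when each has its own commander.

Part (b) is the converse of Corollary 1(1). MDW's counterexample uses three commanders, $\gamma>1/2$, and the largest possible violation of Assumption 2. Part (b) shows that two commanders, any discount factor, and any positive violation suffice.

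We next turn to the size of the bound.

**Theorem 3.** *Fix the axes, commanders, losses, and discount factor, an envelope whose defects are all zero (including the diagonal), and a set $D\subseteq\mathcal O$.*

*(a) Some campaign with this envelope, satisfying Assumptions 1 and 2, has states $s\preceq s'$ with $D(s,s')=D$ and*
$$V^*(s')-V^*(s)\le2W(D).$$

*(b) If $|D\cap\mathcal O_c|\le1$ for every $c$, then some campaign with this envelope, satisfying Assumption 1, has states $s\preceq s'$ with $D(s,s')=D$ at which both inequalities in (8) are equalities.*

## 5. Case Study

We evaluate the bounds on two stylized families of campaigns.

### 5.1. Value of an Axis

Consider one axis of $m$ unit-loss objectives, with $m$ even and $\gamma=0.9$. Suppose that Assumption 1 holds and that no attack succeeds with probability above $\bar\alpha=1/2$. Then Assumption 2 holds as well. Let $s$ and $s'$ be the states at which Player 1 and Player 2, respectively, hold the whole axis.

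Table 1 compares the guarantees on $V^*(s')-V^*(s)$. Its last column is the cost (15) of giving half of the axis to each server. By the proof of Theorem 3, no valid guarantee can exceed that number.

**Table 1.** Guarantees on $V^*(s')-V^*(s)$.

| $m$ | MDW bound (2) | Proposition 1 | Limit on any guarantee |
|---|---|---|---|
| 2 | 2 | 2.83 | 3.64 |
| 4 | 4 | 8.85 | 10.25 |
| 10 | 10 | 40.65 | 43.00 |
| 20 | 20 | 119.41 | 122.10 |

As $\gamma\to1$, the last two columns tend to $m(m+1)/2$ and $m(m+2)/2$. The improvement over (2) is therefore unbounded.

### 5.2. Impact of the Command Structure

Consider three unit-loss objectives on separate axes, under Assumption 1, with $\bar\alpha^i_o=1$ and a common ceiling $\kappa\in[1,2]$. With three commanders in one theater, Theorem 2(a) shows that isotonicity is guaranteed exactly when
$$(\kappa-1)\Big(\gamma+\frac{3\gamma^2}{1-\gamma}\Big)\le1.$$
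The largest admissible $\kappa$ is $1.5$ for $\gamma=0.5$ and about $1.04$ for $\gamma=0.9$. Interacting commanders thus tolerate only small violations in long campaigns. If a single commander directs all three objectives, isotonicity holds for every $\kappa$ and $\gamma$.

## 6. Conclusion

We showed that the value of a campaign game is isotone whenever all net losses are nonnegative, and that its increments are then at least the cost of a two-server scheduling problem. Under Assumption 1, a defensive advantage is needed only where several commanders interact. With zero defects, the scheduling bound is optimal within a factor of two among bounds based on the same data.

We do not know whether this factor can be reduced. It would also be useful to exploit lower bounds on the support between objectives, which an envelope does not record.

## Appendix A. Proofs of Statements

**Lemma 1.** *The value $V^*$ is the sum of the values of the theaters, each played as a separate campaign.*

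*Proof.* Insert this sum into the right side of (1). The action sets are products over theaters, and the payoff is the sum of the theaters' payoffs. By using an optimal mixed action in each theater, either player guarantees the sum of the theaters' values. The sum therefore solves (1). ∎

**Lemma 2.** *Assume (7). For every $D\subseteq\mathcal O_c$ and every assignment for $D$,*
$$W_c(D)\le\tilde\ell(D)+\gamma\sum_{J\subseteq D}q(J)W_c(D\setminus J),\tag{9}$$
*with equality for a minimizer in (6). Moreover, $W_c$ is superadditive and nondecreasing, $0\le W_c(D)\le\tilde\ell(D)/(1-\gamma)$, and $W_c(\{o\})=\tilde\ell_o/(1-\gamma+\gamma\tilde\kappa_o)$.*

*Proof.* The denominators in (6) are at least $1-\gamma$, and clearing them gives (9). Nonnegativity follows by induction. Idling both servers gives the upper bound. For a single job the largest available rate is $\tilde\kappa_o$, which gives the formula for $W_c(\{o\})$.

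For disjoint $E,E'\subseteq\mathcal O_c$, let $\delta(E,E')=W_c(E\cup E')-W_c(E)-W_c(E')$. We prove $\delta\ge0$ by induction on $|E\cup E'|$, the empty case being trivial.

Take a minimizing assignment for $E\cup E'$. Idling each server whose job is outside $E$ gives an assignment for $E$ with the same rates on $E$, and likewise for $E'$. Subtracting the two resulting instances of (9) from the equality for $E\cup E'$ gives
$$\delta(E,E')\ge\gamma\sum_{J\subseteq E\cup E'}q(J)\,\delta(E\setminus J,E'\setminus J)\ge\gamma\,q(\emptyset)\,\delta(E,E').$$
The second inequality uses the induction hypothesis and $q(J)\ge0$ for $J\neq\emptyset$. Since $\gamma q(\emptyset)<1$, we obtain $\delta(E,E')\ge0$. Finally, a nonnegative superadditive function is nondecreasing. ∎

**Proof of Theorem 1.** The second inequality in (8) follows from Lemma 2. For the first, Lemma 1 lets us assume a single theater, with total loss $\Lambda$. Define
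$$g=\min_{t\preceq t'}\big[V^*(t')-V^*(t)-W(D(t,t'))\big].$$
Let $s\preceq s'$ attain the minimum, and write $D=D(s,s')$. We will show that $g\ge\gamma g$, which implies $g\ge0$.

*Step 1: Choice of actions.* Following MDW, let $\phi$ turn every attack on an objective of $D$ into a reinforcement and keep all other orders. A LoC that is open for Player 1 at $s'$ is open at $s$, so $\phi(\mathcal A^1_{s'})\subseteq\mathcal A^1_s$. Similarly, $\phi(\mathcal A^2_s)\subseteq\mathcal A^2_{s'}$.

Draw $a^1$ from an optimal mixed action of Player 1 in (1) at $s'$. Independently draw $a^2$ from an optimal mixed action of Player 2 at $s$. The expected payoff of $(a^1,\phi(a^2))$ at $s'$ is at most $V^*(s')$, and that of $(\phi(a^1),a^2)$ at $s$ is at least $V^*(s)$. Hence some realization $(a^1,a^2)$, which we now fix, satisfies
$$V^*(s')-V^*(s)\ge\ell(D)+\gamma\big(\mathbb EV^*(Y)-\mathbb EV^*(X)\big),\tag{10}$$
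where $X\sim P(\cdot\mid s,\phi(a^1),a^2)$ and $Y\sim P(\cdot\mid s',a^1,\phi(a^2))$.

If $a^1$ attacks $j\in D$, then at $s'$ Player 1 holds all earlier objectives on its axis. Thus $j$ is the first element of $D$ on that axis. Likewise, an element of $D$ attacked by $a^2$ is the last element of $D$ on its axis. These attacks therefore define an assignment for each set $D\cap\mathcal O_c$. Let $q_j$, $j\in D$, be the resulting rates.

*Step 2: Marginal probabilities.* Let $p_j=\mathbb P(X_j=2)$, $p'_j=\mathbb P(Y_j=2)$, and $e_j=\sum_{o\in D}\varepsilon_{oj}$. Let $d_j=1-q_j$ for $j\in D$, and $d_j=0$ otherwise. We claim that
$$p_j+d_j\le\min\{1,\ p'_j+e_j\}.\tag{11}$$

If $j\notin D$, then $j$ has the same holder and receives the same orders in both copies. Passing from $s$ to $s'$ one objective at a time and applying (4) gives $p_j\le p'_j+e_j$.

Now let $j\in D$. Either $a^2$ does not attack $j$ and $p_j=0$, or it does and $p_j\le\bar\alpha^2_j\le q_j$. In both cases $p_j+d_j\le1$. It remains to show that $p_j+(1-p'_j)\le q_j+e_j$.

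The left side is $0$ if neither action attacks $j$. It is $\alpha^1_{j,s'}\le q_j$ if only $a^1$ does, and $\alpha^2_{j,s}\le q_j$ if only $a^2$ does. If both do, then by (4) and (3) it is
$$\beta^2_{j,s}+\beta^1_{j,s'}\le\beta^2_{j,s}+\beta^1_{j,s+j}+\sum_{o\in D\setminus\{j\}}\varepsilon_{oj}\le\tilde\kappa_j+e_j=q_j+e_j.$$
This proves (11).

*Step 3: Charging the defects.* Let $p''_j=\max\{p'_j,\ p_j+d_j\}$. By (11), $p''_j\le1$ and $0\le p''_j-p'_j\le e_j$. Take independent uniform variables $U_j$ on $(0,1]$. Realize $X$, $Y$, and a third state $Z$ by setting $X_j=2$, $Y_j=2$, and $Z_j=2$ exactly when $U_j\le p_j$, $U_j\le p'_j$, and $U_j\le p''_j$, respectively.

Partition each interval $(p'_j,p''_j]$ into intervals $I_{oj}$, $o\in D$, of lengths at most $\varepsilon_{oj}$. If $Z\ne Y$, then $U_j\in I_{oj}$ for some $o$ and $j$. A union bound over $o$ and independence over $j$ give
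$$\mathbb P(Z\ne Y)\le\sum_{o\in D}\Big(1-\prod_j(1-\varepsilon_{oj})\Big).$$
Since $0\le V^*-L\le\gamma\Lambda/(1-\gamma)$, we also have
$$\mathbb EV^*(Z)-\mathbb EV^*(Y)\le\sum_je_j\ell_j+\frac{\gamma\Lambda}{1-\gamma}\,\mathbb P(Z\ne Y).$$
Substituting these estimates into (10) and using (5) yields
$$V^*(s')-V^*(s)\ge\tilde\ell(D)+\gamma\,\mathbb E\big[V^*(Z)-V^*(X)\big].\tag{12}$$

*Step 4: All rates are at most one.* In this case $p''_j\ge p_j+d_j\ge p_j$ for all $j$, so $X\preceq Z$. Moreover, $D(X,Z)$ contains the set
$$D'=\{j\in D:\ p_j<U_j\le p_j+d_j\},$$
which includes each $j\in D$ independently with probability $1-q_j$. The definition of $g$ and the monotonicity of $W$ give
$$\mathbb E[V^*(Z)-V^*(X)]\ge g+\mathbb EW(D').$$
Summing (9) over the commanders gives $\tilde\ell(D)+\gamma\,\mathbb EW(D')\ge W(D)$. Hence (12) implies $g\ge\gamma g$.

*Step 5: Some rate $q_j$ exceeds one.* Then the commander of $j$ is autonomous, so it is the only commander, and both players give their only order at $j$. Consequently $X\in\{s,s+j\}$ and $Z\in\{s',s'-j\}$. Let $b^2=p_j$ and $b^1=1-p''_j$. Then $b^1,b^2\ge0$ and $b^1+b^2\le q_j$.

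The states $X$ and $Z$ need not be ordered. However, with $F(t,t')=V^*(t')-V^*(t)$, expanding both sides shows that
$$\mathbb E[V^*(Z)-V^*(X)]=b^1F(s,s'-j)+b^2F(s+j,s')+(1-b^1-b^2)F(s,s').$$
The first two pairs on the right are ordered and have disputed set $D\setminus\{j\}$, so each has $F\ge g+W(D\setminus\{j\})$. The last coefficient may be negative, but $F(s,s')$ equals $g+W(D)$ exactly. Therefore
$$\begin{aligned}\mathbb E[V^*(Z)-V^*(X)]&\ge g+W(D)-(b^1+b^2)\big(W(D)-W(D\setminus\{j\})\big)\\&\ge g+(1-q_j)W(D)+q_jW(D\setminus\{j\}),\end{aligned}$$
where the second inequality uses the monotonicity of $W$. By (9) and (12), we again obtain $g\ge\gamma g$. ∎

**Proof of Corollary 1.** Take all off-diagonal defects to be zero. In case 1, take $\kappa_o\le1$ at every commander that is not autonomous. Then $\tilde\ell=\ell$, and the stated bound follows from (8) and $\tilde\kappa_o\le2$. In case 2, the inequality $\varepsilon_{oo}\le1$ gives
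$$\tilde\ell_o\ge(1-\gamma)\ell_o-\frac{\gamma^2\ell(\mathcal O)}{1-\gamma}\ge0,$$
so Theorem 1 applies. ∎

**Proof of Proposition 1.** We first derive a representation of $W_c$ that is also used for Theorem 3.

We may assume that all $\bar\alpha^i_o$ are positive. Otherwise, keep $\tilde\ell$ fixed, replace each number $y\in\{\bar\alpha^i_o,\tilde\kappa_o,\bar\alpha\}$ by $(1-\xi)y+\xi$, and let $\xi\downarrow0$ at the end. This preserves $\bar\alpha^i_o\le\bar\alpha\le1$ and $\max_i\bar\alpha^i_o\le\tilde\kappa_o\le\bar\alpha^1_o+\bar\alpha^2_o$, and (6) is continuous in these numbers.

For each nonempty subset of $D$, fix a minimizing assignment in which some server works. One exists because, by the upper bound in Lemma 2, no assignment does worse in (6) than idling both servers. Put
$$r=\frac{1-\gamma}{\gamma},\qquad\theta(\mu)=\frac{\gamma\mu}{1-\gamma+\gamma\mu},$$
so that $1/\theta(\mu)=1+r/\mu$ for $\mu>0$.

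Start from $D_0=D$. If $D_n\neq\emptyset$, let $q$ be its fixed assignment and let $\mu_n=1-q(\emptyset)>0$. Draw a nonempty set $J_n$ with probability $q(J_n)/\mu_n$, and set $D_{n+1}=D_n\setminus J_n$. These are valid probabilities even if $\mu_n>1$. The process ends within $|D|$ steps.

Let $H_n=\prod_{k<n}\theta(\mu_k)$ and $\tau_o=\min\{n:o\notin D_n\}$. Equation (6) reads
$$W_c(D_n)=\tilde\ell(D_n)\frac{1-\theta(\mu_n)}{1-\gamma}+\theta(\mu_n)\,\mathbb E[W_c(D_{n+1})\mid D_n].$$
Iterating and telescoping gives
$$W_c(D)=\sum_{o\in D}\tilde\ell_o\,\frac{1-\mathbb EH_{\tau_o}}{1-\gamma}.\tag{13}$$
For any numbers $z_j$, the product form of $q$ gives
$$\mathbb E\Big[\prod_{j\in J_n}z_j\ \Big|\ D_n\Big]=1+\frac1{\mu_n}\Big(\prod_{j\in D_n}\big(1+q_j(z_j-1)\big)-1\Big).\tag{14}$$

Now take $z_j=z=1/\vartheta$, so that $1+\bar\alpha(z-1)=\gamma^{-1/2}$. Either at most two rates are nonzero and each is at most $\bar\alpha$, or a single rate is nonzero and it is at most $2\bar\alpha$. In both cases the product on the right of (14) is at most $(1+\bar\alpha(z-1))^2=1+r$. Hence (14) is at most $1/\theta(\mu_n)$, and $H_nz^{|D\setminus D_n|}$ is a supermartingale starting at 1.

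Let $\nu_k$ be the first $n$ with $|D\setminus D_n|\ge k$. Optional stopping gives $\mathbb EH_{\nu_k}\le\vartheta^k$. The numbers $H_{\nu_1}\ge\dots\ge H_{\nu_m}$ are the numbers $H_{\tau_o}$ in sorted order. By the rearrangement inequality,
$$\sum_{o\in D}\tilde\ell_oH_{\tau_o}\le\sum_{k=1}^m\tilde\ell_{o_k}H_{\nu_k}.$$
Taking expectations and applying (13) completes the proof. ∎

**Proof of Theorem 2.** All reinforcement probabilities in this proof are zero, so $\beta=\alpha$.

*Part (a).* Fix $o$, and choose distinct $u,v\neq o$ with $\varepsilon_{ou}=\varepsilon_{ov}=0$. Set $\alpha^2_{j,t}=f_j(t)$ if $t_j=1$, and $\alpha^1_{j,t}=1-f_j(t)$ if $t_j=2$, where
$$f_j(t)=\begin{cases}0&\text{if }(t_u,t_v)=(1,1),\\ 1&\text{if }(t_u,t_v)=(2,2),\\ \mathbf 1\{t_k=2\text{ for some }k\notin\{u,v\}\}&\text{if }(t_u,t_v)=(2,1),\\ 1&\text{if }(t_u,t_v)=(1,2)\text{ and }j=u,\\ \varepsilon_{oj}\mathbf 1\{t_o=1\}&\text{if }(t_u,t_v)=(1,2)\text{ and }j\ne u.\end{cases}$$

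Conditions (3) and (4) amount to $f_j(t)-f_j(t+k)\le\varepsilon_{kj}$ for all $j$, $k$, and $t$ with $t_k=1$. Raising a coordinate $k\ne o$ never decreases $f_j$, and raising coordinate $o$ decreases it by at most $\varepsilon_{oj}$. The campaign thus has the given envelope. If $\varepsilon$ is diagonal, each $f_j$ is isotone in the coordinates other than $j$, so Assumption 1 holds.

Let $s$ be the state at which Player 2 holds only $v$, and let $\Lambda=\ell(\mathcal O)$. Suppose that play starts at $s$ and that Player 2 always attacks every objective they do not hold. At stage 1 they hold $u$, and they hold each $j\notin\{u,v\}$ independently with probability $\varepsilon_{oj}$. If they hold at least one such $j$, then every $f_k$ equals 1 at that state, whoever holds $v$. In that event they hold everything from stage 2 onward. Thus
$$V^*(s)\ge\ell_v+\gamma\ell_u+\gamma\sum_j\varepsilon_{oj}\ell_j+\frac{\gamma^2\Lambda}{1-\gamma}\Big(1-\prod_j(1-\varepsilon_{oj})\Big).$$

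Suppose instead that play starts at $s+o$ and that Player 1 always attacks every objective they do not hold. Since $f_j(s+o)=0$ for $j\ne u$, Player 2 holds at most $u$ at stage 1. Every $f_k$ vanishes at such a state, so Player 2 holds nothing afterward. Thus $V^*(s+o)\le\ell_v+\ell_o+\gamma\ell_u$.

Subtracting gives $V^*(s+o)-V^*(s)\le\tilde\ell_o$. The equivalence now follows from Theorem 1.

*Part (b).* Choose an objective $j$ of another commander in the theater of $o$. Let $\ell_j=1$, and let all other losses be zero. Set
$$\alpha^2_{o,s}=\eta,\qquad\alpha^1_{o,s}=\mathbf 1\{s_j=1\},\qquad\alpha^2_{j,s}=\tfrac12,\qquad\alpha^1_{j,s}=\tfrac12\mathbf 1\{s_o=1\},$$
and let all other attacks fail surely. These probabilities have the stated properties.

On the axes of $o$ and $j$, give the earlier objectives to Player 1 and the later ones to Player 2. Fix the other axes arbitrarily. Both players then always have open LoCs to $o$ and $j$. Write $V_{xy}$ for the value when $(s_o,s_j)=(x,y)$.

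The state $(2,2)$ is absorbing, so $V_{22}=1/(1-\gamma)$. At $(1,2)$, Player 1 can capture $j$ with positive probability, so $V_{12}<V_{22}$.

Suppose that $V^*$ is isotone. By attacking $o$ at $(2,1)$, Player 1 ensures that $V_{21}\le\frac\gamma2(V_{11}+V_{12})$. By attacking both objectives at $(1,1)$, Player 2 ensures that
$$V_{11}\ge\frac\gamma2\big[(1-\eta)(V_{11}+V_{12})+\eta(V_{21}+V_{22})\big]>\frac\gamma2(V_{11}+V_{12})\ge V_{21}.$$
This contradicts isotonicity. ∎

**Proof of Theorem 3.** Here $\tilde\ell=\ell$ and $\tilde\kappa=\kappa$. We use the notation of the proof of Proposition 1.

*Part (a).* A *plan* for a set $D\subseteq\mathcal O_c$ divides it into two ordered lists $\lambda^1,\lambda^2$. On each axis, the elements of $\lambda^1$ must precede those of $\lambda^2$. The list $\lambda^1$ must follow the order of each axis, and $\lambda^2$ must follow the reverse order.

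For $o\in\lambda^i$, let $\Theta_o$ be the product of $\theta(\bar\alpha^i_j)$ over the entries $j$ of $\lambda^i$ up to and including $o$. The *cost* of the plan is
$$\sum_{o\in D}\ell_o\,\frac{1-\Theta_o}{1-\gamma}.\tag{15}$$

*Step 1: Some plan costs at most $2W_c(D)$.* There are finitely many plans, and their costs are continuous in the ceilings. We may therefore assume again that all ceilings are positive.

Run the process $(D_n)$ and credit each completed job $j$ to the server $i(j)$ that took it. If both took it, credit server $i$ with probability $\bar\alpha^i_j/(\bar\alpha^1_j+\bar\alpha^2_j)$. Let
$$K_n=\prod_{j\in D\setminus D_n}\theta\big(\bar\alpha^{i(j)}_j\big).$$
Conditionally on the past, the expectation of $K_n/K_{n+1}$ is as follows.

- If one server works, it is $1+r/\mu_n$.
- If the servers take different jobs, then $\mu_n\le1$, and (14) with $z_j=1+r/q_j$ at these two jobs gives $1+(2r+r^2)/\mu_n$.
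- If they take the same job $j$, it is $1+2r/(\bar\alpha^1_j+\bar\alpha^2_j)$, and $\mu_n=\kappa_j\le\bar\alpha^1_j+\bar\alpha^2_j$.

In each case it is at most $(1+r/\mu_n)^2=\theta(\mu_n)^{-2}$. Hence $H_n^2/K_n$ is a supermartingale starting at 1. Since $K\ge2H-H^2/K$ for all $K>0$, optional stopping gives
$$1-\mathbb EK_{\tau_o}\le2\,(1-\mathbb EH_{\tau_o}).$$

List the jobs credited to each server in order of completion. This is a plan, because the servers remove jobs from opposite ends of each axis. It satisfies $\Theta_o\ge K_{\tau_o}$, since every factor of $\Theta_o$ appears in $K_{\tau_o}$ and all factors are at most one. By (13), the expected cost of this random plan is at most $2W_c(D)$. Some plan therefore costs at most that much.

*Step 2: Realizing plans in a campaign.* For general $D$, fix a plan for each $D\cap\mathcal O_c$, and let $D^i$ be the union of the lists of server $i$. Set $\rho=0$. Set $\alpha^i_{o,s}=\bar\alpha^i_o$ for $o\in D^i$, and $\alpha^i_{o,s}=0$ otherwise. This campaign has the given envelope and satisfies Assumptions 1 and 2.

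Cut each axis so that its elements of $D^1$ lie before the cut and its elements of $D^2$ lie after it. Give the objectives outside $D$ to Player 1 before the cut and to Player 2 after it. Complete this to $s$ by giving $D$ to Player 1, and to $s'$ by giving $D$ to Player 2.

From $s'$, Player 2 can never capture an objective. Let each commander of Player 1 attack the entries of their list in order, repeating each attack until it succeeds. The required LoCs are open. If $T$ is the number of attempts needed at success probability $p$, then $\mathbb E\gamma^T=\theta(p)$. Hence
$$V^*(s')\le\frac{L(s)+\ell(D^2)}{1-\gamma}+\sum_{o\in D^1}\ell_o\frac{1-\Theta_o}{1-\gamma}.$$
Symmetrically, from $s$, Player 2 can ensure
$$V^*(s)\ge\frac{L(s)}{1-\gamma}+\sum_{o\in D^2}\ell_o\frac{\Theta_o}{1-\gamma}.$$
Thus $V^*(s')-V^*(s)$ is at most the total cost of the plans. With the plans of Step 1, this is at most $2W(D)$.

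*Part (b).* Set $\rho=0$. For $o\in D$, choose state-independent attack probabilities $\alpha^i_o\le\bar\alpha^i_o$ with $\alpha^1_o+\alpha^2_o=\kappa_o$. Let all other attacks fail surely. This campaign has the given envelope and satisfies Assumption 1.

On the axis of each $o\in D$, give the earlier objectives to Player 1 and the later ones to Player 2. Fix the other axes arbitrarily. Define $s$ and $s'$ by giving $D$ to Player 1 and Player 2, respectively.

The probabilities are state-independent, so Lemma 1 lets us treat each commander separately. Consider the game of the commander of $o\in D$, and let $F_o$ be the difference between its values at $s'$ and $s$. By Theorem 1, $F_o\ge0$, so attacking $o$ is optimal for the player who does not hold it. Equation (1) then gives
$$F_o=\ell_o+\gamma(1-\kappa_o)F_o.$$
Therefore $V^*(s')-V^*(s)=\sum_{o\in D}\ell_o/(1-\gamma+\gamma\kappa_o)$, and both inequalities in (8) are equalities. ∎
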